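# A short proof of strategyproof cost sharing in the core for set cover and metric facility location

Claude

*Autonomous unpublished manuscript*

## Abstract

Devanur, Mihail and Vazirani gave polynomial-time strategyproof mechanisms that recover a $1/\gamma$ fraction of the cost and lie in the core with respect to the bidders served. Here $\gamma=O(\log n)$ for set cover and $\gamma=1.861$ for metric facility location. We give a short, self-contained proof that uses no linear program. For facility location we let served bidders move to closer facilities, and obtain $\gamma=11/6<1.861$ by adding two inequalities. Replacing this sum by an integral gives $\gamma=1.816$ for the original mechanism, in which bidders never move.

*Keywords:* Cost sharing; Core; Strategyproofness; Set cover; Facility location; Greedy algorithms

## 1. Introduction

A cost sharing mechanism decides, from a list of bids, who receives a service and what each recipient pays. Bidders should have no reason to lie, the payments should cover a good part of the cost, and no group of recipients should pay more than it would cost to serve that group alone. Devanur, Mihail and Vazirani [3, Theorems 4 and 6] met these requirements in two games with NP-hard cost functions. Their mechanisms recover a $1/H_n$ fraction of the cost for set cover, where $H_n=1+\frac12+\dots+\frac1n$, and a $1/1.861$ fraction for metric facility location.

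The difficult part of their result is the constant 1.861, which they import from Mahdian et al. [8] and Jain et al. [6]. The proof in Ref. [6] sorts the $k$ clients of a facility, writes a factor-revealing linear program for each $k$, and reduces to large $k$. It then combines the constraints using multipliers suggested by numerical experiments, with breakpoints at $0.1991k$ and $0.5696k$. Finally it shifts coefficients between clients and checks three ranges of coefficients, allowing errors of $O(1/k)$.

Fernandes et al. [4] showed by computer that the ratio of the same algorithm lies between 1.814 and 1.816. Jain, Mahdian and Saberi [7] let connected clients move to closer facilities and obtained 1.61, again through a factor-revealing program. Mehta, Roughgarden and Sundararajan [9] used that bound in their acyclic mechanisms. The short analyses of these greedy algorithms that we know of do not go below a factor of 2. Recent advances [1,5] concern the optimization problem rather than mechanisms, and have much longer proofs.

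In this paper we remove the factor-revealing program. We summarize the triangle inequalities around a facility by a single radius $r$, and examine the offers to that facility at the two times $0.9r$ and $1.4r$. What remains is a linear inequality about one bidder, with three one-line cases. This gives the factor $11/6$ for the mechanism in which bidders may move. The original mechanism of Ref. [3] has no moves. For it, we average over an interval of times and obtain by hand the bound 1.816 of Ref. [4]. Thus Theorems 4 and 6 of Ref. [3] are also proved for the very algorithms they name. We do not treat the extensions to multicover and submodular costs.

The ascending-price design and its incentive argument come from Ref. [3], and the rule for moving bidders comes from Ref. [7]. The facts in Lemma 1 and the basic use of the triangle inequality come from Refs. [6–8], and the harmonic bound is Chvátal's [2]. All of these are proved again here. To our knowledge, the reduction to one bidder at fixed multiples of $r$, in Lemmas 5 and 8, is new.

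### 1.1. Organization

Section 2 gives one mechanism for both games and settles set cover. Section 3 settles metric facility location, which completes the proof that the required mechanisms exist. Section 4 treats the original facility location mechanism and does not depend on the proof in Section 3.

## 2. The set cover cost sharing game

Let $N$ be a set of $n$ bidders and $F$ a finite set of facilities. Opening facility $i$ costs $f_i\ge0$, and connecting bidder $j$ to it costs $c_{ij}\in[0,\infty]$. Every bidder has at least one finite connection cost, and all finite inputs are rational. For $S\subseteq N$, let $C(S)$ be the least total cost of opening facilities and connecting each member of $S$ to one of them. A *star* is a pair $(i,S)$ with $i\in F$ and $\emptyset\ne S\subseteq N$. Its cost is

$$c(i,S)=f_i+\sum_{j\in S}c_{ij}.$$

**Definition 1 (Set cover game).** Each facility is a subset of $N$. The cost $c_{ij}$ is $0$ if $j$ belongs to the subset $i$, and $\infty$ otherwise.

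**Definition 2.** A *cost sharing mechanism* receives bids $b_j\ge0$. It returns a set $A\subseteq N$, a solution serving $A$, and charges $x_j$.

Bidder $j$ has a private utility $u_j\ge0$. Her benefit is $u_j-x_j$ if she is served and $-x_j$ otherwise. The requirements are those of Ref. [3].

1. *Polynomial time (PT).*
2. *Strategyproofness:* whatever the others bid, $b_j=u_j$ maximizes the benefit of $j$.
3. *$\gamma$-approximate budget balance (BB):* $C(A)/\gamma\le\sum_{j\in A}x_j\le C(A)$.
4. *Core:* $\sum_{j\in S}x_j\le C(S)$ for every $S\subseteq A$.
5. *No positive transfer (NPT):* $x_j\ge0$.
6. *Voluntary participation (VP):* $x_j\le b_j$ for $j\in A$, and $x_j=0$ for $j\notin A$.
7. *Consumer sovereignty (CS):* each bidder has a threshold, independent of the other bids, above which any bid gets her served.

### 2.1. The mechanism

Fix a rational $\gamma\ge1$. The mechanism runs a clock $t$, and each bidder is *active*, *served* or *discarded*. The *level* of bidder $j$ is

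$$v_j=\begin{cases}t&\text{if } j \text{ is active},\\ \text{the cost of her current connection}&\text{if } j \text{ is served},\\ 0&\text{if } j \text{ is discarded}.\end{cases}$$

She *offers* $\max(v_j-c_{ij},0)$ to facility $i$.

**Algorithm 1.** Begin at $t=0$ with all bidders active and all facilities closed. While some bidder is active, apply the first applicable rule below, breaking ties in a fixed order. If no rule applies, advance the clock until one does.

1. If $j$ is active, $i$ is open and $c_{ij}=t$, connect $j$ to $i$.
2. If the offers to a closed facility $i$ sum to $f_i$, open it. Connect to $i$ every bidder whose offer to it is positive, moving her if she was connected elsewhere.
3. If some active bidders have $b_j\le t/\gamma$, discard all such bidders.

A bidder becomes served when she is first connected. If this happens at time $\alpha_j$, she pays $x_j=\alpha_j/\gamma$. Discarded bidders pay nothing.

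Write $v_j(t)$ for the level of $j$ when the clock reaches $t$, before any rule is applied at that time. After the run ends, we regard its state as frozen. In particular, $v_j(t)=t$ whenever $j\in A$ and $t\le\alpha_j$.

**Lemma 1.** *Every run has the following properties.*

*(a) For every star $(i,S)$ and every $t\ge0$,*

$$\sum_{j\in S}\max\big(v_j(t),c_{ij}\big)\le c(i,S).\tag{1}$$

*(b) If facility $h$ opens at or before time $t$, then $\alpha_j\le\max(t,c_{hj})$ for every $j\in A$.*

*(c) The solution returned costs $\sum_{j\in A}\alpha_j$.*

**Proof.** No rule raises a level, so offers grow only continuously, with the clock. The offers to a closed facility $i$ cannot pass $f_i$, because of rule 2. When $i$ opens they drop to zero, and rule 1 keeps them there. Hence they always sum to at most $f_i$. Restricting this sum to $S$ and adding $\sum_{j\in S}c_{ij}$ gives (a).

A bidder active after time $\max(t,c_{hj})$ would make a positive offer to the open facility $h$. This proves (b).

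For (c), rule 1 adds $t$ to the cost and serves one bidder. Under rule 2, the opening cost and the new connection costs together equal the sum of the previous levels of the bidders connected. A newly served bidder had level $t$. A moved bidder had level equal to the cost of the connection she gives up. So the total cost again grows by $t$ for each newly served bidder. □

**Lemma 2.** *Suppose that*

$$\sum_{j\in S}\alpha_j\le\gamma\,c(i,S)\quad\text{for every star }(i,S)\text{ with }S\subseteq A.\tag{2}$$

*Then the charges are in the core and $\gamma$-approximate BB, and the solution returned costs at most $\gamma\,C(A)$.*

**Proof.** An optimal solution for $S\subseteq A$ splits $S$ into stars of total cost $C(S)$. Summing (2) over these stars gives $\sum_{j\in S}x_j\le C(S)$. By Lemma 1(c), the solution returned costs $\gamma\sum_{j\in A}x_j$. This is at least $C(A)$ because the solution serves $A$, and at most $\gamma\,C(A)$ by the case $S=A$. □

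**Lemma 3.** *The mechanism is strategyproof and satisfies PT, NPT, VP and CS.*

**Proof.** NPT is immediate, and rule 3 ensures VP. By (1) with $S=\{j\}$, bidder $j$ cannot be active after time $C(\{j\})$. So any bid above $C(\{j\})/\gamma$ gets her served, which is CS.

Each application of a rule opens a facility or reduces the number of active bidders, so there are at most $n+|F|$ applications. Each occurs at a time $c_{ij}$, at a time $\gamma b_j$, or at a root of a piecewise linear equation whose coefficients are counts of bidders and signed sums of input costs. This gives PT.

Now fix the other bids, and compare the run in which $j$ bids $u_j$ with a run in which she lies. If the runs differ, they agree until some time $t$ at which $j$ is discarded in exactly one of them. If that is the lying run, her lie earns $0$. If it is the truthful run, then $u_j\le t/\gamma$, while in the lying run she can be served only at a price of at least $t/\gamma$. In both cases the lie earns at most $0$, and by VP the truth earns at least $0$. □

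In the set cover game, served bidders have level $0$ and never move. With $\gamma=H_n$, the mechanism is therefore Algorithm 1 of Ref. [3].

**Theorem 4.** *For the set cover game, Algorithm 1 with $\gamma=H_n$ is strategyproof, $H_n$-approximate BB and in the core, and satisfies PT, NPT, VP and CS.*

**Proof.** By Lemmas 2 and 3, it suffices to check (2) for stars of finite cost, for which $c(i,S)=f_i$. Number $S$ so that $\alpha_1\ge\dots\ge\alpha_k$. Inequality (1) at time $\alpha_m$ gives $m\alpha_m\le f_i$. Hence $\sum_m\alpha_m\le H_nf_i$. □

## 3. Facility location

**Definition 3 (Metric facility location game).** All connection costs are finite, and $c_{hj}\le c_{hl}+c_{il}+c_{ij}$ for all facilities $h,i$ and all bidders $j,l$.

### 3.1. The mechanism

We use Algorithm 1 with $\gamma=11/6$. Only (2) remains to be proved.

**Lemma 5.** *In the metric game, every run of Algorithm 1 satisfies $\sum_{j\in S}\alpha_j\le\frac{11}{6}\,c(i,S)$ for every star $(i,S)$ with $S\subseteq A$.*

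**Proof.** Put $d_j=c_{ij}$ and $y_j(t)=\max(v_j(t),d_j)$. Then $y_j(t)\ge d_j$ for all $t$, and $y_j(t)\ge t$ for $t\le\alpha_j$. Define

$$r=\inf\big\{\max\big(t,\;v_l(t)+d_l\big)\;:\;l\in S,\ t>\alpha_l\big\}.$$

Informally, $r$ is the first time at which an open facility is within distance $r$ of $i$ by way of a served member of $S$.

Take $l\in S$ and $t>\alpha_l$, and let $h$ be the facility serving $l$ when the clock reaches $t$. For $j\in S$, the triangle inequality gives $c_{hj}\le v_l(t)+d_l+d_j$. By Lemma 1(b), $\alpha_j\le\max(t,v_l(t)+d_l)+d_j$. Taking the infimum,

$$\alpha_j\le r+d_j.\tag{3}$$

Directly from the definition of $r$,

$$v_j(t)\ge r-d_j\quad\text{whenever }\alpha_j<t<r.\tag{4}$$

If $r=0$, summing (3) proves the lemma. Otherwise measure times and costs in units of $r$, so that $r=1$. We claim that every $j\in S$ satisfies

$$\alpha_j\le R_j:=\tfrac43\,y_j(0.9)+\tfrac12\,y_j(1.4).$$

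- If $\alpha_j<0.9$, then $y_j(0.9)\ge\max(1-d_j,d_j)$ by (4). So
$$R_j\ge\tfrac{11}{12}(1-d_j)+\tfrac5{12}d_j+\tfrac12d_j=\tfrac{11}{12}>\alpha_j.$$
- If $0.9\le\alpha_j<1.4$, then $y_j(0.9)\ge0.9$, and $y_j(1.4)\ge d_j\ge\alpha_j-1$ by (3). So
$$R_j\ge1.2+\tfrac12(\alpha_j-1)=\tfrac12(1.4+\alpha_j)>\alpha_j.$$
- If $\alpha_j\ge1.4$, then $y_j(0.9)\ge\max(d_j,0.9)$ and $y_j(1.4)\ge1.4$. So, by (3),
$$R_j\ge d_j+\tfrac13(0.9)+\tfrac12(1.4)=d_j+1\ge\alpha_j.$$

Sum the claim over $S$ and apply (1) at the two times. This gives $\sum_{j\in S}\alpha_j\le(\frac43+\frac12)\,c(i,S)=\frac{11}6\,c(i,S)$. □

Lemmas 2, 3 and 5 together prove the following.

**Theorem 6.** *For the metric facility location game, Algorithm 1 with $\gamma=11/6$ is strategyproof and in the core, and satisfies PT, NPT, VP and CS. It is $11/6$-approximate BB, and hence $1.861$-approximate BB.*

**Remark 7.** Ref. [3, Remark 7] sets aside the algorithm with moves on the ground that the resulting mechanism would not be in the core. Theorem 6 shows that with the charges $6\alpha_j/11$ it is in the core, as that paper defines it.

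## 4. Facility location without moves

**Algorithm 2.** Run Algorithm 1, but give every served bidder level $0$.

Served bidders now make no offers and never move. For $\gamma=1.861$ this is Algorithm 3 of Ref. [3]. The proofs of Lemmas 1–3 apply unchanged, since it is still true that no rule raises a level. We lose (4), and make up for it by using (1) over an interval of times.

**Lemma 8.** *In the metric game, every run of Algorithm 2 satisfies $\sum_{j\in S}\alpha_j\le1.816\,c(i,S)$ for every star $(i,S)$ with $S\subseteq A$.*

**Proof.** Put $d_j=c_{ij}$ and $y_j(t)=\max(v_j(t),d_j)$. Choose $l\in S$ to minimize $\alpha_l+d_l$, and call the minimum $r$. At time $\alpha_l$, bidder $l$ is connected to a facility $h$ with $c_{hl}\le\alpha_l$. For $j\in S$ we then have $c_{hj}\le r+d_j$, so Lemma 1(b) gives $\alpha_j\le r+d_j$. Also $r\le\alpha_j+d_j$. If $r=0$ we are done. Otherwise rescale so that $r=1$, and then

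$$d_j\ge|\alpha_j-1|.$$

*The weights.* Let

$$q=1.725,\qquad s=2-e^{1-q},\qquad g=\sqrt{1+s^2},\qquad p=\frac g{g+1}.$$

Since $e^{-0.725}>0.4843$, we have $g<1.816$. The following function is chosen to make identity (5) below hold:

$$W(t)=\begin{cases}s/\sqrt{2t-1}-1&\text{for }p\le t\le1,\\ 1-e^{t-q}&\text{for }1\le t\le q.\end{cases}$$

The two formulas agree at $t=1$, and $2p-1=s^2/(g+1)^2$. So $W$ decreases continuously from $W(p)=g$ to $W(q)=0$, and the weight $w=-W'$ has total mass $g$. For $p\le z\le q$,

$$\int_p^z t\,w(t)\,dt+|z-1|\,W(z)=z.\tag{5}$$

Indeed, both sides equal $p$ at $z=p$. The derivative of the left side is $(2z-1)w-W=1$ for $z<1$, and $w+W=1$ for $z>1$.

*One bidder.* We claim that $\alpha_j\le R_j:=\int_p^q y_j(t)\,w(t)\,dt$. Recall that $y_j(t)\ge d_j$ for all $t$, and $y_j(t)\ge t$ for $t\le\alpha_j$.

- If $\alpha_j<p$, then $R_j\ge g\,d_j\ge g(1-p)=p>\alpha_j$.
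- If $p\le\alpha_j\le q$, then $R_j$ is at least the left side of (5) at $z=\alpha_j$, which equals $\alpha_j$.
- If $\alpha_j>q$, let $m=1-1/(2g^2)$. Then $2m-1=s^2/g^2$, so $p<m<1$ and $W(m)=g-1$. Thus $[p,m]$ has mass $1$. Using (5) at $q$ and at $m$,
$$\int_m^q t\,w(t)\,dt=q-m+(1-m)(g-1)=q-1+\frac1{2g}>0.725+0.275=1.$$
Bounding $y_j$ below by $d_j$ on $[p,m]$ and by $t$ on $[m,q]$ gives $R_j\ge d_j+1\ge\alpha_j$.

Sum the claim over $S$ and apply (1) under the integral. This gives $\sum_{j\in S}\alpha_j\le g\,c(i,S)$. □

Lemmas 2, 3 and 8 give the following theorem. Its case $\gamma=1.861$ is Theorem 6 of Ref. [3].

**Theorem 9.** *For the metric facility location game and every fixed rational $\gamma\ge1.816$, Algorithm 2 is strategyproof, $\gamma$-approximate BB and in the core, and satisfies PT, NPT, VP and CS.*
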